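\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{A Depth Threshold for the Iteration Complexity of\\ Nonexpansive Multi-level Composition Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many iterations are needed to find an $\epsilon$-stationary point of a composition of $T$ functions, when each iteration queries all levels at once through a stochastic first-order oracle with bounded variance. We consider unconstrained problems in which every level and every Jacobian is $1$-Lipschitz, the initial gap is at most $1$, and the inner function values at the starting point are known. Dimensions and mini-batch sizes are unrestricted. For every $T$ and every $\epsilon$ below a numerical constant, we show that the optimal number of iterations lies between $c\,T^{1-C\epsilon^2}/\epsilon^2$ and $C\,Te^{-c\epsilon\sqrt{\log T}}/\epsilon^2$, where $c,C>0$ are numerical constants. The lower bound holds for randomized algorithms with a noise-free oracle. Thus a level-independent convergence rate must hide an almost linear dependence on $T$. On the other hand, for fixed $\epsilon$ the dependence is strictly sublinear, and the order $T/\epsilon^2$ of gradient descent is optimal if and only if $\epsilon^2\log T$ stays bounded. Beyond this threshold the two bounds do not match.
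\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the problem
\begin{equation}\label{eq:main}
\min_{x\in\R^{d_T}}\Big\{F(x)=f_1\circ\cdots\circ f_T(x)\Big\},
\end{equation}
where the maps $f_i:\R^{d_i}\to\R^{d_{i-1}}$, with $d_0=1$, are Lipschitz and smooth and can be observed only through noisy values and Jacobians.

The first guarantees for general $T$ had an exponent of $1/\epsilon$ that grows with $T$ \cite{YWF}. Building on \cite{GRW,Rus}, Balasubramanian, Ghadimi and Nguyen \cite{BGN} proposed methods that store an estimate of each inner function value and, in every iteration, query all $T$ levels simultaneously at these estimates. Their rates are level-independent in the sense that the exponent does not depend on $T$. The constants do depend on $T$, and can be exponential in it. This leaves the following question: \emph{how must the number of iterations grow with $T$ when no level expands distances and mini-batches are free?}

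If all levels and Jacobians are $1$-Lipschitz, then $\nabla F$ is $T$-Lipschitz, and gradient descent takes $\mathcal O(T/\epsilon^2)$ steps from a unit gap. Since gradient descent is optimal for smooth nonconvex functions \cite{CDHS}, one might expect this to be the answer. However, $F$ is also $1$-Lipschitz, whatever the depth. The hard function of \cite{CDHS} for $N$ iterations has gradients of norm of order $\epsilon\sqrt N$. In our class it therefore gives only $N=\Omega(1/\epsilon^2)$, with no dependence on $T$. We show that this obstruction can be avoided up to depth $e^{\Theta(1/\epsilon^2)}$, and that an algorithm can exploit it at greater depths.

\medskip
\textbf{Main contributions.} Let $N^*(T,\epsilon)$ be the optimal number of iterations for the class above, with known initial inner values and with no restriction on dimensions or batch sizes (Definition~\ref{def:N}). There are numerical constants $c,C,\epsilon_0>0$ such that, for all $T\ge1$ and $0<\epsilon\le\epsilon_0$,
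\begin{equation}\label{eq:result}
c\,\frac{T}{\epsilon^2}\exp\big(-C\epsilon^2\log T\big)\ \le\ N^*(T,\epsilon)\ \le\ C\,\frac{T}{\epsilon^2}\exp\Big(-c\sqrt{\epsilon^2\log T}\Big).
\end{equation}
Both corrections depend only on $\epsilon^2\log T$. Hence, along any family of such pairs $(T,\epsilon)$, we have $N^*(T,\epsilon)=\Theta(T/\epsilon^2)$ exactly when this quantity is bounded.

The lower bound (Theorem~\ref{thm:lower}) rests on a chain of $K$ coordinates whose Lipschitz constant is of order $\sqrt{\log K}$ instead of $\sqrt K$, and on a way of nesting such chains without increasing that constant. It applies even to algorithms that query many points per level in one iteration.

The upper bound (Theorem~\ref{thm:upper}) is attained by a method that tries, at many time scales, to repeat its most recent displacement in a single jump. A successful jump saves gradient steps. A failed jump certifies that the descent path bends. Since $F$ is Lipschitz, a steep descent path cannot bend at too many scales.

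\medskip
\textbf{Comparisons to related works.} Table~\ref{tab} summarizes the comparison. Under stronger smoothness assumptions on the sampled functions, variance reduction gives a sample complexity of order $1/\epsilon^3$ \cite{ZX,J22}. Recently, \cite{J26} obtained $\mathcal O_T(1/\epsilon^2)$ iterations with mini-batches and without those assumptions. There, each iteration visits the levels sequentially, and the constants are exponential in $T$. That paper also reports a gap in the analysis of \cite{BGN}; our proofs do not use that analysis. Lower bounds for convex nested problems appear in \cite{ZL}. In the nonconvex case, optimality is usually inferred from the single-level bounds of \cite{CDHS,Arj}, which do not involve $T$.

Linear dependence on the smoothness constant is known to be necessary, already in one dimension, for deterministic methods that see no function values \cite{CBS}. For the related nonsmooth problem, \cite{KS} gave a lower bound for randomized methods that is logarithmic in the inverse of the stationarity radius. We are not aware of an earlier result that locates the threshold in \eqref{eq:result}, even in its single-level form (Remark~\ref{rem:single}).

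Several of our tools are borrowed. Hiding a chain by a random rotation and a soft projection follows \cite{WS,CDHS}, and smoothing by sup-convolution is from \cite{LL}. The jump is the pattern move of Hooke and Jeeves \cite{HJ}. Its analysis is related to the midpoint arguments used for affine approximation of Lipschitz maps \cite{BJLPS}. To track the inner values we use the linearized update of \cite{Rus,BGN} with unit weight. This is a parallel Newton step \cite{CP,Lim,Gon}, and we pipeline it in the manner of time-parallel integrators \cite{CMO}.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Result & Iterations & Mini-batch\\ \hline
Linearized method, as stated in \cite{BGN} & $\mathcal O(\rho^TT^4/\epsilon^4)$ & No\\ \hline
Theorem~\ref{thm:upper} & $\mathcal O\big(Te^{-c\epsilon\sqrt{\log T}}/\epsilon^2\big)$ & Yes\\ \hline
Hard function of \cite{CDHS} & $\Omega(1/\epsilon^2)$ & Any\\ \hline
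Theorem~\ref{thm:lower} & $\Omega\big(T^{1-C\epsilon^2}/\epsilon^2\big)$ & Any\\ \hline
\end{tabular}
\caption{Iteration bounds under Assumption~\ref{as:f}, for $\epsilon\le\epsilon_0$. The first row uses the oracle assumptions of \cite{BGN}, and its constant $\rho$ depends on the oracle's second moments.}
\label{tab}
\end{table}

\subsection{Motivation for the Problem Class}
If every level has Lipschitz constant $L>1$, then the Lipschitz constant of $F$ can itself be $L^T$. If $L<1$, every point is $\epsilon$-stationary once $L^T\le\epsilon$. The case $L=1$ thus separates the effect of depth from that of scale. It is also the natural idealization of deep models with normalized layers. Because we leave the batch sizes free, $N^*(T,\epsilon)$ measures the part of the cost that parallel sampling cannot remove.

\subsection{Organization}
Section~\ref{sec:lower} states the model and proves the lower bound. Section~\ref{sec:upper} presents the algorithm and its analysis. Section~\ref{sec:conc} describes what remains open.

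\section{A Multi-level Lower Bound}\label{sec:lower}
Vectors carry the Euclidean norm and matrices the operator norm. As in \cite{BGN}, $\nabla f_i$ is the transposed Jacobian. A map is \emph{$L$-smooth} if its Jacobian is $L$-Lipschitz. The letters $c$ and $C$ denote positive numerical constants that may change from line to line.

\begin{assumption}\label{as:f}
Each $f_i$ is $1$-Lipschitz and $1$-smooth, $f_i(0)=0$, and $\inf F\ge-1$.
\end{assumption}

Up to translations, the condition $f_i(0)=0$ says that the values of all levels at the starting point $x^0=0$ are known.

\begin{assumption}\label{as:o}
A sample of level $i$ at a point $w$ is a pair $(G_i,J_i)$. Conditionally on the earlier iterations, the samples in a mini-batch are independent, with means $f_i(w)$ and $\nabla f_i(w)$, and $\E\|G_i-f_i(w)\|^2$ and $\E\|J_i-\nabla f_i(w)\|_F^2$ are at most a known $\sigma^2$.
\end{assumption}

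Unlike \cite{BGN}, we do not require independence between levels, and we do not fix a bound on the Frobenius norm of $\nabla f_i$ itself.

\begin{definition}\label{def:N}
In one \emph{iteration}, a possibly randomized algorithm selects one point for each level, using the answers from earlier iterations, and receives a mini-batch of any size at each of these points. Following \cite{BGN}, its output $(\bar x,\bar z)$ is \emph{$\epsilon$-stationary} if $\E\sqrt{V(\bar x,\bar z)}\le\epsilon$, where
\[
V(x,z)=\|z\|^2+\|z-\nabla F(x)\|^2\ \ge\ \tfrac12\|\nabla F(x)\|^2 .
\]
We let $N^*(T,\epsilon)$ be the least number of iterations in which an algorithm achieves this for all problems, of all dimensions, satisfying Assumptions~\ref{as:f} and~\ref{as:o}.
\end{definition}

We first build a smooth measure of how many coordinates of a chain have been reached. Fix an even integer $K\ge4$, and let
\[
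\Gamma=\sqrt{\log K}\ge1,\qquad \Omega(u)=2\Gamma^2\Big(\sqrt{1+u/\Gamma^2}-1\Big)\quad(u\ge0).
\]
The function $\Omega$ is concave and subadditive, and $\Omega'(u)=(1+u/\Gamma^2)^{-1/2}\le1$. For $y\in\R^K$, let $y_+$ be the coordinatewise positive part. Let $y_{\le s}$ and $y_{>s}$ keep the indicated coordinates and set the others to zero. For $s=0,\dots,K$, put
\[
q_s(y)=s+\Omega\big(\|(y_{>s})_+\|^2\big),\qquad
Q(y)=\max_{y'\in\R^K}\Big\{\min_s q_s(y')-2\|y'-y\|^2\Big\}.
\]
The function $Q$ has a plateau at each integer height. We measure closeness to these plateaus by
\[
e_s(y)=s-Q(y_{\le s})+\|(y_{>s})_+\|^2,\qquad \rho(y)=\min\big\{\tfrac18,e_0(y),\dots,e_K(y)\big\}.
\]

\begin{lemma}\label{lem:Q}
The following statements hold.
\begin{itemize}
\item[a)] $Q$ is $4$-smooth, $0\le Q\le K$, and $\nabla Q\ge0$ coordinatewise. Moreover, $\partial_iQ(y)=0$ unless $0<y_i\le K$, and $Q(y)\le s$ whenever $y_{>s}\le0$.
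\item[b)] $e_s\ge0$, $|Q-s|\le2e_s$ and $\|\nabla e_s\|^2\le8e_s$. If $s\ge1$ and $y_s\le0$, then $e_s(y)\ge1$.
\item[c)] $\rho/3\le\|\nabla Q\|^2\le32\Gamma^2\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
With $u=\|(y_{>s})_+\|^2$, both $\|y\|^2-u$ and $u-\Omega(u)$ are convex in $y$. Hence $P=\|\cdot\|^2-\min_sq_s$ is convex, and
\[
Q(y)=2\|y\|^2-\min_{y'}\big\{P(y')+\|y'-2y\|^2\big\}.
\]
The optimizer is $\hat y=\mathrm{prox}_{P/2}(2y)$, and $\nabla Q(y)=4(\hat y-y)$. This map is $4$-Lipschitz because $2\,\mathrm{prox}_{P/2}-I$ is nonexpansive.

Call $s$ \emph{active} if it minimizes $q_s(\hat y)$, and let $u_s=\|(\hat y_{>s})_+\|^2$. The optimality condition gives a probability vector $(p_s)$ on the active indices such that
\begin{equation}\label{eq:gradQ}
\nabla Q(y)=4(\hat y-y)=\sum_sp_s\nabla q_s(\hat y),\qquad \nabla q_s(\hat y)=2\Omega'(u_s)(\hat y_{>s})_+ .
\end{equation}
In particular, $\|\nabla Q\|\le2\Gamma$ and $0\le4(\hat y_i-y_i)\le2(\hat y_i)_+$. The latter forces $\hat y_i=y_i$ when $y_i\le0$. Thus $\partial_iQ(y)=0$ in that case, and $y_{>s}\le0$ implies $Q(y)\le q_s(\hat y)=s$. Since $q_s\ge0$ and $q_K=K$, we have $0\le Q\le K$. For the same reason, every active $s$ has $\Omega(u_s)\le K$, so that
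\[
u_s\le K+K^2/(4\Gamma^2)\le K^2 .
\]
If $y_i>K$, it follows that no $s<i$ is active, and again $\partial_iQ(y)=0$. This proves part a).

For part b), write $e_s=A+B$ with $A=s-Q(y_{\le s})$ and $B=\|(y_{>s})_+\|^2$. By part a), $A$ is a nonnegative $4$-smooth function of $y$. Its gradient is $-\nabla Q(y_{\le s})$, which vanishes in the coordinates beyond $s$. Hence $\|\nabla Q(y_{\le s})\|^2\le8A$ and $\|\nabla e_s\|^2\le8A+4B$. As $Q$ and $\nabla Q$ depend only on $y_+$, smoothness gives
\begin{equation}\label{eq:near}
|Q(y)-Q(y_{\le s})|\le2B,\qquad \|\nabla Q(y)\|\le\sqrt{8A}+4\sqrt B\le\sqrt{24e_s}.
\end{equation}
So $|Q-s|\le2e_s$. If $s\ge1$ and $y_s\le0$, then $Q(y_{\le s})\le s-1$ and $A\ge1$.

The upper bound in part c) follows from \eqref{eq:near} and $\|\nabla Q\|\le2\Gamma$. For the lower bound, note that two active indices $s<t$ satisfy $u_s\ge\Omega(u_s)\ge t-s\ge1$. So at most one active index has $u_s<1$. We distinguish two cases.

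Suppose first that such an index $s$ exists and has $p_s>1/2$. All vectors in \eqref{eq:gradQ} are nonnegative, so $\|\nabla Q(y)\|^2\ge u_s/2$. For $t<s$, subadditivity and the activity of $s$ give
\[
q_t(\hat y_{\le s})=t+\Omega(u_t-u_s)\ge t+\Omega(u_t)-\Omega(u_s)\ge s,
\]
and $q_t\ge s$ for $t\ge s$. Therefore $Q(y_{\le s})\ge s-2\|\hat y-y\|^2$. Since $y\le\hat y$, we obtain $e_s(y)\le\|\nabla Q(y)\|^2/8+u_s\le3\|\nabla Q(y)\|^2$.

Otherwise, the active indices with $u_s\ge1$ have total weight at least $1/2$. Define $\mu(u)=1/(u\Omega'(u))$ for $u\ge1$, and $\mu(u)=\mu(1)$ for $u<1$. This function is nonincreasing, because $\mu(u)^2=u^{-2}+(\Gamma^2u)^{-1}$ for $u\ge1$. Let $s_0$ be the smallest active index. Set $v_i=(\hat y_i)_+\,\mu(u_{i-1})$ for $i>s_0$, and $v_i=0$ otherwise. Every active $s$ with $u_s\ge1$ satisfies
\[
\langle\nabla q_s(\hat y),v\rangle\ge2\Omega'(u_s)u_s\mu(u_s)=2,
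\]
so $\langle\nabla Q(y),v\rangle\ge1$. On the other hand,
\[
\|v\|^2=\sum_{i>s_0}(u_{i-1}-u_i)\mu(u_{i-1})^2\le\int_0^{K^2}\mu(u)^2du\le2+1+\frac{2\log K}{\Gamma^2}=5 .
\]
Hence $\|\nabla Q(y)\|^2\ge1/5\ge\rho(y)$.
\end{proof}

We now place a smaller copy of the whole construction on each plateau of $Q$. Working through the copy on plateau $s$ will be the only way to discover the coordinate $y_{s+1}$. Let $M=1000$, $D_j=(MK)^j$ and $E_j=MD_{j-1}$, so that $D_j=KE_j$. Define
\[
a_s=(1-8e_s)_+^2,\qquad \beta(v)=(2v-1)_+^2,\qquad \alpha_s=\sqrt{1-\beta(s/K)^2},\qquad \omega(v)=\frac1{1+e^{-v}} .
\]
The gates $a_s$ have disjoint closed supports, since $|Q-s|\le1/4$ on the support of $a_s$.

The function $\Phi_j(z,t)$ has a vector $z$ of \emph{inner variables} and a scalar \emph{exit variable} $t$. For $j=0$ there are no inner variables, and $\Phi_0(t)=\omega(t/E_1)$. For $j\ge1$, let $z=(y,z^0,\dots,z^{K-1})$, where $y\in\R^K$ and each $z^s$ is a vector of inner variables for $\Phi_{j-1}$. With $Q$ and $a_s$ evaluated at $y/E_j$, set
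\begin{equation}\label{eq:Phi}
\Phi_j(z,t)=E_jQ+\sum_{s=0}^{K-1}\alpha_sa_s\,\Phi_{j-1}(z^s,y_{s+1})+D_j\,\beta(Q/K)\,\omega(t/E_{j+1}).
\end{equation}
Each variable is given a \emph{release time}. The exit variable of $\Phi_j$ has time $\tau_j=(K/2)^j$. The variables $(z^s,y_{s+1})$ have the times that they have in $\Phi_{j-1}$, increased by $s\tau_{j-1}$. In particular, $y_i$ has time $i\tau_{j-1}$.

\begin{lemma}\label{lem:Phi}
Let $c_0=0.04/(\sqrt2M)$. For every $j\ge0$, the following statements hold.
\begin{itemize}
\item[a)] $0\le\Phi_j\le3D_j$ and $\partial_t\Phi_j\ge0$. The partial derivative in an inner variable is nonnegative if that variable is negative, and zero if it exceeds $D_j$.
\item[b)] $\|\nabla_z\Phi_j\|^2+2(\partial_t\Phi_j)^2\le300\Gamma^2$.
\item[c)] $\|\nabla_z\Phi_j\|^2+\frac12(\partial_t\Phi_j)^2\ge c_0^2$ if all variables are at least $-3$ and $t\le E_{j+1}$.
\item[d)] $\Phi_j$ is $C$-smooth, with $C$ independent of $j$ and $K$.
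\item[e)] Let $m\ge1$ be an integer. If all variables with release time at least $m$ are negative, then the partial derivatives in all variables with release time greater than $m$ vanish.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $j$. The case $j=0$ holds because $0<\omega'\le1/4$, and $\omega'\ge0.04$ on $[-3,1]$.

Let $j\ge1$, and evaluate $Q$, $\rho$, $e_s$, $a_s$ and their gradients at $y/E_j$. At most one index $s$ has $e_s<1/8$. If there is none, or if $s=K$, the terms containing $\alpha_s$ below are absent and we put $A=0$. Otherwise, put $A=\alpha_s^2a_s^2$. Let $b=\beta(Q/K)$, and let $\mathbf e_i$ be the $i$th unit vector. Then
\begin{align}
\nabla_y\Phi_j&=\big(1+\beta'(Q/K)\,\omega(t/E_{j+1})\big)\nabla Q+\frac{\alpha_s\Phi_{j-1}}{E_j}\nabla a_s+\alpha_sa_s(\partial_t\Phi_{j-1})\,\mathbf e_{s+1},\label{eq:gy}\\
\nabla_{z^s}\Phi_j&=\alpha_sa_s\nabla_z\Phi_{j-1},\qquad \partial_t\Phi_j=b\,\omega'(t/E_{j+1})/M,\label{eq:gz}
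\end{align}
and the gradients in the other blocks are zero.

Each of the three parts of \eqref{eq:Phi} lies in $[0,D_j]$. By Lemma~\ref{lem:Q}, the first two terms of \eqref{eq:gy} vanish in coordinate $i$ unless $0<y_i\le D_j$. The third term is nonnegative, and it vanishes unless $y_{s+1}\le E_j$. Together with \eqref{eq:gz}, this proves part a).

For parts b) and c), we claim that
\begin{equation}\label{eq:A}
8\rho\le1-A,\qquad b^2\le\tfrac32(1-A),\qquad 1-A\le36\rho+b^2 .
\end{equation}
This is immediate if $\rho=1/8$. Otherwise $\rho=e_s$, and $1-A=(1-a_s^2)+a_s^2\beta(s/K)^2$, also when $s=K$. Here $8\rho\le1-a_s^2\le32\rho$ and $1-A\ge\beta(s/K)^2$. Since $\beta^2$ is $8$-Lipschitz on $[0,1]$, we also have $|b^2-\beta(s/K)^2|\le16\rho/K\le4\rho$. These facts give \eqref{eq:A}.

Next, Lemma~\ref{lem:Q} gives $\|\nabla a_s\|\le16\sqrt{8\rho}\le80\|\nabla Q\|$. The second term of \eqref{eq:gy} therefore has norm at most $240\|\nabla Q\|/M\le\|\nabla Q\|/4$, and the first two terms together have norm at most $6\|\nabla Q\|$. By the induction hypothesis and \eqref{eq:A},
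\[
\|\nabla_z\Phi_j\|^2+2(\partial_t\Phi_j)^2\le72\|\nabla Q\|^2+2b^2+300\Gamma^2A\le(288\Gamma^2+3)(1-A)+300\Gamma^2A,
\]
which proves part b).

The first and third terms of \eqref{eq:gy} are nonnegative, so their sum has squared norm at least $\|\nabla Q\|^2+A(\partial_t\Phi_{j-1})^2$. Adding the second term preserves at least a fraction $9/16$ of this squared norm. If $A>0$, then $y_{s+1}\le E_j$, so the induction hypothesis of part c) applies. Thus
\[
\|\nabla_z\Phi_j\|^2+\tfrac12(\partial_t\Phi_j)^2\ge\frac\rho6+c_0^2A+c_0^2b^2\ge c_0^2(36\rho+b^2+A)\ge c_0^2 .
\]

For part d), it suffices to bound the local Lipschitz constant of the gradient. Since $\Gamma^2\le K$, the first and last parts of \eqref{eq:Phi} contribute at most $C/E_j$. The gates are $C$-Lipschitz and $C$-smooth, and locally at most one of them is nonzero. So if $\Phi_{j-1}$ is $\ell_{j-1}$-smooth, we may take
\[
\ell_j=\ell_{j-1}+C\big(1+\sup\|\nabla\Phi_{j-1}\|\big)/E_j .
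\]
The supremum is at most $1$ for $j=1$ and at most $18K$ for $j\ge2$. Hence $\ell_j-\ell_{j-1}\le CM^{-j}$, which is summable.

For part e), recall that the first two terms of \eqref{eq:gy} vanish in negative coordinates. If $a_s\ne0$, then $s=0$ or $y_s>0$ by Lemma~\ref{lem:Q}.b). In both cases $s\tau_{j-1}<m$, so the induction hypothesis with $m-s\tau_{j-1}$ covers the terms containing derivatives of $\Phi_{j-1}$. Finally, $\partial_t\Phi_j\ne0$ requires $Q>K/2$. Then $y_i>0$ for some $i>K/2$, and so $\tau_j<i\tau_{j-1}<m$.
\end{proof}

The next result hides the coordinates of $\Phi_k$ from a randomized algorithm.

\begin{proposition}\label{prop:hide}
There is a numerical constant $L_0$ with the following property. For all integers $k,q\ge1$ and even $K\ge4$, there are a dimension $d$ and a random function $\phi:\R^d\to\R$ that is $50\Gamma$-Lipschitz and $L_0$-smooth, with $\phi(0)-\inf\phi\le3(MK)^k$. Any algorithm that makes fewer than $(K/2)^k$ rounds of $q$ exact value and gradient queries to $\phi$ returns a point $\bar x$ with $\|\nabla\phi(\bar x)\|\ge c_0/2$ with probability at least $1/2$.
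\end{proposition}

\begin{proof}
Let $p$ be the number of variables of $\Phi_k$, with the exit variable listed last, and let $\mathbf 1$ be the all-ones vector. Define
\[
g(\xi)=-\Phi_k(\xi-\mathbf1)+\Omega\big(\|(-\xi-\mathbf1)_+\|^2\big),\qquad \xi\in\R^p .
\]
By Lemma~\ref{lem:Phi}, $g$ is $20\Gamma$-Lipschitz and $C$-smooth, and $g(0)-\inf g\le3D_k$. In a coordinate with $\xi_i<0$, both terms have nonpositive partial derivatives, so their gradients never cancel. If some $\xi_i\le-2$, the gradient of the second term has norm at least $\sqrt2$. If not, and $\xi_p<1$, then Lemma~\ref{lem:Phi}.c) applies. Hence
\begin{equation}\label{eq:big}
\|\nabla g(\xi)\|\ge c_0\qquad\text{whenever }\xi_p<1 .
\end{equation}

Fix a smooth function $\chi$ with $0\le\chi'\le1$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. For $R>0$, the map $\pi(x)=R\chi(\|x\|/R)\,x/\|x\|$ is $1$-Lipschitz and $(C/R)$-smooth. It is bounded by $2R$ and equals the identity for $\|x\|\le R$. Let $U\in\R^{d\times p}$ have uniformly random orthonormal columns $u_1,\dots,u_p$, and put
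\[
\phi(x)=g\big(U^\top\pi(x)\big)+30\Gamma\sqrt{R^2+\|x\|^2}.
\]
For $R\ge\Gamma$, this function has the stated Lipschitz, smoothness and gap bounds.

We claim that, for $R$ large enough independently of $d$,
\begin{equation}\label{eq:big2}
\|\nabla\phi(x)\|\ge c_0/2\qquad\text{whenever }|\langle u_p,\pi(x)\rangle|<1 .
\end{equation}
If $\|x\|\ge R$, the norm is at least $30\Gamma/\sqrt2-20\Gamma\ge1$. If $\|x\|<R$, then $U^\top\nabla\phi(x)=\nabla g(\xi)+\mu\xi$ with $\xi=U^\top x$ and $0\le\mu\le30\Gamma/R$. Consider a coordinate with $\partial_ig(\xi)\ne0$. By Lemma~\ref{lem:Phi}.a), either $\xi_i<0$ and the two summands have the same sign, or $0\le\xi_i\le D_k+1$. By \eqref{eq:big}, the norm is thus at least $c_0-30\Gamma\sqrt p\,(D_k+1)/R$, which proves the claim.

Now consider an algorithm with $N<\tau_k$ rounds, and regard its output as a query in round $N+1$. Run it against a modified oracle that answers round $m$ after setting to zero all columns of $U$ with release time greater than $m$. A query $x$ in round $m$ of this run depends only on the random seed and on the columns with time less than $m$. Given these, any other column $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d-p$. Therefore
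\[
\mathbb P\big(|\langle u_i,\pi(x)\rangle|\ge1\big)\le4R^2/(d-p).
\]
For $d\ge p+8R^2pq\tau_k$, none of these events occurs with probability at least $1/2$. In that case, Lemma~\ref{lem:Phi}.e) shows that the modified function agrees with $\phi$ near every query. Here we also use that the second term of $g$ ignores coordinates in $(-1,1)$. By induction on the rounds, the true and modified runs then coincide. Since $u_p$ has time $\tau_k\ge N+1$, \eqref{eq:big2} applies to the output.
\end{proof}

It remains to rescale $\phi$ and distribute its curvature over the $T$ levels.

\begin{theorem}\label{thm:lower}
There are numerical constants $c,C,\epsilon_0>0$ such that the following holds for all $T\ge1$, $q\ge1$ and $0<\epsilon\le\epsilon_0$. Consider a randomized algorithm that, in each iteration, receives exact values and Jacobians at up to $q$ points per level. If it returns an $\epsilon$-stationary pair for all problems, of all dimensions, satisfying Assumption~\ref{as:f}, then it needs at least $c\,T^{1-C\epsilon^2}/\epsilon^2$ iterations.
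\end{theorem}

\begin{proof}
Set
\[
\vartheta=\frac{18\epsilon}{c_0},\qquad r=\frac{3\vartheta L_0}{T},\qquad H=\frac{T}{9\vartheta^2L_0},\qquad k=\lceil2500\,\vartheta^2\log H\rceil,
\]
and let $K$ be the largest even integer not exceeding $H^{1/k}/M$. For small $\epsilon_0$ the number $H$ is large, and either $k=1$ or $(\log H)/k\ge1/(5000\vartheta^2)$. Hence $K\ge4$ and $K\ge H^{1/k}/(2M)$. It follows that $50\Gamma\vartheta\le1$, that $(MK)^k\le H$, and that
\[
(K/2)^k\ge H(4M)^{-k}\ge cH^{1-C\epsilon^2}\ge c\,T^{1-C\epsilon^2}/\epsilon^2 .
\]
The last step uses that $\epsilon^2\log(1/\epsilon)$ is bounded.

Take $\phi$ from Proposition~\ref{prop:hide} with $qT$ queries per round, and let $\psi(x)=\vartheta r[\phi(x/r)-\phi(0)]$. Then $\psi$ is $1$-Lipschitz and $(T/3)$-smooth, with $\psi(0)=0$ and $\inf\psi\ge-1$. Let $\theta=T/(T+1)$, so that $\theta^T\ge1/3$. For $m=0,\dots,T-1$, define
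\[
h_m(x,a)=\theta\Big(x,\ a+\frac{\theta^m}{T}\psi(\theta^{-m}x)\Big),\qquad (x,a)\in\R^d\times\R .
\]
Each $h_m$ fixes the origin, has Lipschitz constant at most $\theta(1+1/T)=1$, and has smoothness constant at most $\theta^{1-m}/3\le1$. Let $f_{T-m}=h_m$, except that the input of $f_T$ is restricted to $a=0$ and only the last coordinate of the output of $f_1$ is kept. After $m$ of the maps have been applied, the value is $\theta^m(x,m\psi(x)/T)$. So $F=\theta^T\psi$, and Assumption~\ref{as:f} holds.

A query to any level can be answered with one query to $\phi$. After fewer than $(K/2)^k$ iterations, we therefore have $\|\nabla F(\bar x)\|\ge\vartheta c_0/6=3\epsilon$ with probability at least $1/2$. Consequently $\E\sqrt V\ge3\epsilon/(2\sqrt2)>\epsilon$ for some realization of $U$.
\end{proof}

\begin{remark}
The exact oracle satisfies Assumption~\ref{as:o} for every $\sigma$, so Theorem~\ref{thm:lower} gives the left side of \eqref{eq:result}. The dimension in the proof is polynomial in $T$, $q$ and $1/\epsilon$. Differences of Jacobians of each level have rank at most one, so the theorem also holds if smoothness is measured in the Frobenius norm.
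\end{remark}

\section{Multi-level Nested Extrapolation Method}\label{sec:upper}
We now show that the factor lost in Theorem~\ref{thm:lower} cannot be replaced by a constant. Let $0<\epsilon\le1$, and set
\[
h=\frac{\epsilon^2}{32T},\qquad \delta_j=2^jh,\qquad W=\frac{16}{\epsilon^2},\qquad \eta=\frac h{8T},\qquad \nu=\frac\eta{8T},\qquad \Lambda=\lceil\log_2(1/\eta)\rceil .
\]
Let $n$ be the least integer with $n\ge20$ and $\delta_n>1$, and let $m=\lceil n/2\rceil$.

The method is recursive. A call of \emph{order} $j$ decreases $F$ by at least $\delta_j$. If it moves from $x$ to $y$, its \emph{velocity} is $v=(y-x)/\delta_j$, and its \emph{slack} is
\[
S_j(v)=2+\frac jn-\frac{\|v\|^2}W .
\]
The slack determines how large a shortfall in descent is tolerated in the next jump. Each iterate carries estimates $w=(w_{T+1},\dots,w_1)$ of the input and of the values of all levels. We write $\bar G_i$ and $\bar J_i$ for the batch means at $w_{i+1}$, after dividing $\bar J_i$ by its norm if that norm exceeds one. The sweeps that update $w$ are defined in \eqref{eq:sweep} below.

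\begin{algorithm}[ht]
\caption{Multi-level Nested Extrapolation Method}\label{alg}
\begin{algorithmic}
\STATE Start from $w=0$ and run $\textsc{Descend}(0,n)$.
\STATE \textbf{Procedure} $\textsc{Descend}(x,0)$:
\STATE 1. Query all levels at $w$ and set $z=\bar J_T\cdots\bar J_1$. If $\|z\|\le\epsilon/2$, stop the method and output $(x,z)$.
\STATE 2. Set $x^+=x-\epsilon z/(8T\|z\|)$, perform one sweep with input $x^+$, and return $x^+$.
\STATE \textbf{Procedure} $\textsc{Descend}(x,j+1)$:
\STATE 1. Set $y=\textsc{Descend}(x,j)$. If $j<m$, return $\textsc{Descend}(y,j)$.
\STATE 2. Let $\lambda=2^{-r}$ be the largest integer power of two not exceeding $S_{j+1}((y-x)/\delta_j)/24$.
\STATE 3. Estimate $F(y)$ and $F(2y-x)$ to within $\eta$, using Lemma~\ref{lem:jump}.
\STATE 4. If the estimate of $F(y)-F(2y-x)$ is at least $(1-3\lambda/4)\delta_j$, return $\textsc{Descend}(2y-x,j-r)$. Otherwise return $\textsc{Descend}(y,j)$.
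\end{algorithmic}
\end{algorithm}

Until the proof of Theorem~\ref{thm:upper}, we suppose that Assumption~\ref{as:f} holds and that every query satisfies
\begin{equation}\label{eq:good}
\|\bar G_i-f_i(w_{i+1})\|\le\nu,\qquad \|\bar J_i-\nabla f_i(w_{i+1})\|\le\nu .
\end{equation}

Consider a block of consecutive levels $t,t-1,\dots,s$, with an input $p$ and estimates $(w_{t+1},\dots,w_s)$. Their \emph{defect} is
\[
e=\|w_{t+1}-p\|+\sum_{i=s}^t\|f_i(w_{i+1})-w_i\| .
\]
Since the levels are $1$-Lipschitz, each $w_i$ is within $e$ of $f_i\circ\cdots\circ f_t(p)$. A \emph{sweep} uses one iteration to replace the estimates by
\begin{equation}\label{eq:sweep}
w^+_{t+1}=p,\qquad w_i^+=\bar G_i+\bar J_i^\top(w^+_{i+1}-w_{i+1})\quad(i=t,\dots,s).
\end{equation}
Disjoint blocks can be swept in the same iteration. When no block is specified, we mean all $T$ levels.

\begin{lemma}\label{lem:sweep}
If a block has $l$ levels and defect $e\le1/(4l)$, then its defect after one sweep is at most $(e+\eta)/4$. After $\Lambda$ sweeps it is at most $\eta$.
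\end{lemma}

\begin{proof}
As $\|\bar J_i\|\le1$, induction along the block gives $\|w_i^+-w_i\|\le e+l\nu$. By Taylor's theorem and \eqref{eq:good}, the new defect is at most
\[
l\big[\nu+\nu(e+l\nu)+\tfrac12(e+l\nu)^2\big]\le le^2+2l\nu\le(e+\eta)/4,
\]
where we used $T^2\nu\le1/4$. The hypothesis is preserved, and iterating gives the second claim.
\end{proof}

The next lemma bounds the cost of testing a jump. Logarithmic factors will not matter.

\begin{lemma}\label{lem:jump}
Suppose that estimates with defect at most $1/(4T)$ are given for the input $x$, and that $\|x'-x\|\le B^2/(16T)$ for an integer $B\ge1$. Then estimates with defect at most $\eta$ can be computed for both $x$ and $x'$ in $(2B+1)\Lambda$ iterations.
\end{lemma}

\begin{proof}
First use $\Lambda$ sweeps to reduce the defect at $x$ to $\eta$. If $B\ge T$, evaluating the levels one after another from $x'$ takes $T$ iterations and gives defect at most $T\nu\le\eta$.

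Otherwise, split the levels into $B$ blocks of at most $2T/B$ levels each, numbered in the order of evaluation. Put $p_{a,0}=x+(a/B)(x'-x)$. For $1\le a,b\le B$, task $(a,b)$ performs $\Lambda$ sweeps on block $b$ with input $p_{a,b-1}$, starting from the estimates left by task $(a-1,b)$. We call its estimate of the output of the block $p_{a,b}$. For $a=0$, we use the estimates at $x$.

We show by induction on $a+b$ that every task ends with defect at most $\eta$. By the induction hypothesis, $p_{a,b-1}$ and $p_{a-1,b-1}$ are within $B\eta$ of the exact images of $p_{a,0}$ and $p_{a-1,0}$. Task $(a,b)$ therefore starts with defect at most
\[
\frac{\|x'-x\|}B+3B\eta\le\frac B{8T},
\]
so Lemma~\ref{lem:sweep} applies.

Tasks with the same value of $a+b$ use different blocks and can run together. All tasks thus take $(2B-1)\Lambda$ iterations. The estimates for $a=B$ have total defect at most $B\eta\le1/(4T)$, and $\Lambda$ more sweeps finish the computation.
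\end{proof}

\begin{lemma}\label{lem:step}
Suppose that $\textsc{Descend}(x,0)$ starts with defect at most $\epsilon/(16T)$. If it stops the method, then $\sqrt{V(x,z)}\le5\epsilon/8$. Otherwise it takes two iterations, decreases $F$ by at least $h$, has velocity of norm $\sqrt W$, and ends with defect at most $\epsilon/(16T)$.
\end{lemma}

\begin{proof}
All exact and estimated Jacobians have norm at most one. Telescoping their products shows that $F$ is $T$-smooth, and that
\[
\|z-\nabla F(x)\|\le T\big(\nu+\epsilon/(16T)\big)\le\epsilon/8 .
\]
This gives the first claim. If $\|z\|>\epsilon/2$, then
\[
F(x)-F(x^+)\ge\frac{\epsilon}{8T}\cdot\frac{3\epsilon}8-\frac T2\Big(\frac\epsilon{8T}\Big)^2\ge h,
\]
and the velocity has norm $4/\epsilon$. The defect for the input $x^+$ is at most $3\epsilon/(16T)$. By Lemma~\ref{lem:sweep}, one sweep reduces it to at most $\epsilon/(16T)$.
\end{proof}

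Since $\eta\le\epsilon/(16T)$, every call starts with defect at most $\epsilon/(16T)$. The next result is the main step of the analysis. Put
\[
\gamma=\frac1{100\sqrt{nW}}=\frac{\epsilon}{400\sqrt n},\qquad \kappa_j=(1+\gamma)^{-(j-m)_+}.
\]

\begin{proposition}\label{prop:count}
Every call of order $j\le n$ is well defined. If it returns, with velocity $v$, then it has decreased $F$ by at least $\delta_j$ and has used at most $2^j\kappa_jS_j(v)$ calls of order zero. In particular, $0<S_j(v)\le3$ and $\|v\|^2\le3W$.
\end{proposition}

\begin{proof}
The case $j=0$ is Lemma~\ref{lem:step}. Consider a call of order $j+1$, and let $v_1$ be the velocity of its first sub-call.

Suppose that the second sub-call also has order $j$, with velocity $v_2$. Then $F$ decreases by at least $2\delta_j$, and $v=(v_1+v_2)/2$. With $\bar S=(S_j(v_1)+S_j(v_2))/2$, the count is at most $2^{j+1}\kappa_j\bar S$. The parallelogram identity gives
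\begin{equation}\label{eq:para}
S_{j+1}(v)=\bar S+\frac1n+\frac{\|v_1-v_2\|^2}{4W}\ge\bar S+\frac{\|v_1-v_2\|}{\sqrt{nW}} .
\end{equation}
This settles the case $j<m$, in which $\kappa_{j+1}=\kappa_j$.

Now let $j\ge m$, and put $s=S_{j+1}(v_1)\in[1/n,3]$. Then $s/48<\lambda\le s/24$ and $3\le r\le\log_2(48n)\le m$. So the order $j-r$ is admissible and $(1+\gamma)^r\le2$. The error in the test of step 4 is at most $2\eta\le h/4\le\lambda\delta_j/4$.

If the jump is rejected, then $F(2y-x)\ge F(y)-(1-\lambda/2)\delta_j$. The second sub-call ends at a point $y'$ with $F(y')\le F(y)-\delta_j$. Because $F$ is $1$-Lipschitz,
\[
\|v_1-v_2\|=\frac{\|2y-x-y'\|}{\delta_j}\ge\frac\lambda2\ge\frac{S_j(v_1)}{96}.
\]
Moreover, $S_j(v_2)-S_j(v_1)\le2\sqrt{3/W}\,\|v_1-v_2\|\le\|v_1-v_2\|$. Hence $\bar S\le100\|v_1-v_2\|$, and \eqref{eq:para} yields $S_{j+1}(v)\ge(1+\gamma)\bar S$. This is the required bound.

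If the jump is accepted, it decreases $F$ by at least $(1-\lambda)\delta_j$. The following call of order $j-r$ supplies the missing $\lambda\delta_j$. If that call has velocity $v_3$, then $v=v_1+\lambda v_3/2$, and so
\[
S_{j+1}(v)\ge s-3\lambda-\tfrac34\lambda^2\ge\tfrac56s .
\]
Since $\gamma\le1/3$, the count is at most
\[
2^j\kappa_js+3\cdot2^{j-r}\kappa_{j-r}\le2^j\kappa_j(s+6\lambda)\le\tfrac54\,2^j\kappa_js\le2^{j+1}\kappa_{j+1}S_{j+1}(v).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:f} and~\ref{as:o} hold, with $T\ge1$ and $0<\epsilon\le1$. For suitable numerical constants $c,C>0$, let
\[
N=\Big\lceil C\,\frac T{\epsilon^2}\exp\big(-c\,\epsilon\sqrt{\log T}\big)\Big\rceil .
\]
Run Algorithm~\ref{alg} with batch size $b=1+\lceil64TN\sigma^2/(\epsilon\nu^2)\rceil$. Output $(0,0)$ if a step is undefined or if the method has not stopped within $N$ iterations. Then the output is $\epsilon$-stationary.
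\end{theorem}

\begin{proof}
Assume \eqref{eq:good} first. The call of order $n$ cannot return, because $\delta_n>1$. So the method stops in a call of order zero, with $\sqrt V\le5\epsilon/8$.

At that moment the unfinished calls have distinct orders. One of order $j+1$ contains at most one finished sub-call, which has order $j$. The sequence $2^j\kappa_j$ grows with ratio at least $3/2$. By Proposition~\ref{prop:count}, the number of calls of order zero is therefore at most
\[
1+3\sum_{j<n}2^j\kappa_j\le C2^n\kappa_n .
\]

We next count the cost of the tests. The value of $F$ at the current iterate never increases, and calls of equal order do not overlap. So at most $1/\delta_j<2^{n-j}$ calls of order $j$ finish. A test following such a call has $\|y-x\|\le\delta_j\sqrt{3W}\le2^j/T$, and costs at most $C\Lambda2^{j/2}$ iterations by Lemma~\ref{lem:jump}. Since $\Lambda\le Cn$ and $\kappa_n\ge e^{-\sqrt n}$, all tests together cost at most
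\[
Cn\sum_{j\ge m}2^{n-j/2}\le Cn2^{3n/4}\le C2^n\kappa_n .
\]
Finally, $T\le2^n\le CT/\epsilon^2$ and $\kappa_n\le e^{-c\epsilon\sqrt n}$. Thus the method stops within $N$ iterations.

It remains to remove \eqref{eq:good}. Given the past, a batch mean has error greater than $\nu/2$ with probability at most $4\sigma^2/(b\nu^2)$. Normalizing $\bar J_i$ at most doubles its error. A union bound over the at most $2TN$ means shows that \eqref{eq:good} fails with probability at most $\epsilon/8$. Every output has $\|\bar z\|\le1$, and hence $\sqrt V\le3$. Therefore $\E\sqrt V\le5\epsilon/8+3\epsilon/8=\epsilon$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} completes the proof of \eqref{eq:result}. For fixed $\epsilon$, it gives $N^*(T,\epsilon)=o(T/(\log T)^a)$ for every $a>0$. For large $T$, the whole optimization thus takes fewer iterations than one sequential evaluation of $F$. This conclusion uses the known initial values, since obtaining them by a sequential pass would add $T$ iterations. The batch size is polynomial in $T$, $1/\epsilon$ and $\sigma$, and we make no claim about optimal sample complexity.
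\end{remark}

\begin{remark}\label{rem:single}
The proofs also cover a single function that is $G$-Lipschitz and $L$-smooth, has initial gap at most $\Delta$, and is accessed through exact values and gradients in unrestricted dimension. Suppose that $\Theta=L\Delta/G^2\ge1$ and $\epsilon\le\epsilon_0G$. Then the query complexity of achieving $\E\|\nabla F(\bar x)\|\le\epsilon$ satisfies \eqref{eq:result} with $(\Theta,\epsilon/G)$ in place of $(T,\epsilon)$. To see this, rescale so that $G=\Delta=1$. For the lower bound, use the function $\psi$ from Theorem~\ref{thm:lower} with $T=\lfloor\Theta\rfloor$. For the upper bound, run Algorithm~\ref{alg} with $T=\lceil\Theta\rceil$ and exact evaluations in place of the sweeps. In this range, the classical order $L\Delta/\epsilon^2$ is therefore optimal precisely when $\epsilon\sqrt{\log\Theta}/G$ stays bounded.
\end{remark}

\section{Concluding remarks}\label{sec:conc}
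For nonexpansive smooth levels with a unit gap and known initial values, and for small $\epsilon$, we have shown that the optimal iteration count with free mini-batches has order $T/\epsilon^2$ exactly when $\log T=\mathcal O(1/\epsilon^2)$. In this class, a level-independent rate as in \cite{BGN} can be obtained with no exponential dependence on $T$, but not with a dependence below $T^{1-C\epsilon^2}$. The saving of Algorithm~\ref{alg} appears only at very large depths, so it describes a limit on lower bounds rather than a practical method.

Beyond the threshold, the best possible saving lies between the factors $e^{c\epsilon\sqrt{\log T}}$ and $T^{C\epsilon^2}$, up to constants. In particular, we do not know whether $N^*(T,\epsilon)=T^{1-o(1)}$ for a fixed small $\epsilon$.

\begin{thebibliography}{99}\small
\bibitem{Arj} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.
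\bibitem{BGN} K.~Balasubramanian, S.~Ghadimi, and A.~Nguyen. Stochastic multilevel composition optimization algorithms with level-independent convergence rates. \emph{SIAM J. Optim.}, 32(2), 2022. arXiv:2008.10526.
\bibitem{BJLPS} S.~Bates, W.~Johnson, J.~Lindenstrauss, D.~Preiss, and G.~Schechtman. Affine approximation of Lipschitz functions and nonlinear quotients. \emph{Geom. Funct. Anal.}, 9, 1999.
\bibitem{CDHS} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{CP} P.~Chartier and B.~Philippe. A parallel shooting technique for solving dissipative ODE's. \emph{Computing}, 51, 1993.
\bibitem{CBS} S.~Chewi, S.~Bubeck, and A.~Salim. On the complexity of finding stationary points of smooth functions in one dimension. In \emph{ALT}, 2023.
\bibitem{CMO} A.~Christlieb, C.~Macdonald, and B.~Ong. Parallel high-order integrators. \emph{SIAM J. Sci. Comput.}, 32, 2010.
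\bibitem{GRW} S.~Ghadimi, A.~Ruszczy\'nski, and M.~Wang. A single timescale stochastic approximation method for nested stochastic optimization. \emph{SIAM J. Optim.}, 30, 2020.
\bibitem{Gon} X.~Gonzalez, L.~Kozachkov, D.~Zoltowski, K.~Clarkson, and S.~Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.
\bibitem{HJ} R.~Hooke and T.~Jeeves. ``Direct search'' solution of numerical and statistical problems. \emph{J. ACM}, 8, 1961.
\bibitem{J22} W.~Jiang, B.~Wang, Y.~Wang, L.~Zhang, and T.~Yang. Optimal algorithms for stochastic multi-level compositional optimization. In \emph{ICML}, 2022.
\bibitem{J26} W.~Jiang, R.~Yan, S.~Yang, Y.~Wan, L.~Zhang, and Z.~Li. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572, 2026.
\bibitem{KS} G.~Kornowski and O.~Shamir. On the complexity of finding small subgradients in nonsmooth optimization. arXiv preprint, 2022.
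\bibitem{LL} J.-M.~Lasry and P.-L.~Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.
\bibitem{Lim} Y.~H. Lim, Q.~Zhu, J.~Selfridge, and M.~F. Kasim. Parallelizing non-linear sequential models over the sequence length. In \emph{ICLR}, 2024.
\bibitem{Rus} A.~Ruszczy\'nski. A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization. \emph{SIAM J. Control Optim.}, 59, 2021.
\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\bibitem{YWF} S.~Yang, M.~Wang, and E.~Fang. Multilevel stochastic gradient methods for nested composition optimization. \emph{SIAM J. Optim.}, 29, 2019.
\bibitem{ZX} J.~Zhang and L.~Xiao. Multilevel composite stochastic optimization via nested variance reduction. \emph{SIAM J. Optim.}, 31, 2021.
\bibitem{ZL} Z.~Zhang and G.~Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076, 2020.
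\end{thebibliography}

\end{document}
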